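\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tv}{tv}
\allowdisplaybreaks

\begin{document}

\title[Doob's theorem for a time-inhomogeneous BM]{Doob's consistency theorem for a time-inhomogeneous Brownian motion: the critical moment is $4/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M05, 60F15}
\keywords{Aliasing; Dispersion coefficient; Doob's theorem; High-frequency data; Posterior consistency}

\begin{abstract}
One path of a time-inhomogeneous Brownian motion, with dispersion coefficient between two positive constants, is observed at the times $i/n$. We prove that the posterior is almost surely consistent at prior-almost every coefficient if the Lipschitz constant, or merely the total variation, has a finite prior moment of order $4/5$. No moment of lower order suffices.
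\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Let $W$ be a Brownian motion, let $\sigma$ be a deterministic positive function, and consider the process
\begin{equation*}
X_t=\int_0^t\sigma(s)\,dW_s,\quad t\in[0,1].
\end{equation*}
We write $\PP_\sigma$ for its law and $\E_\sigma$ for the corresponding expectation. At sample size $n$ the statistician sees $X_{i/n}$, $i=1,\ldots,n$, or equivalently the independent variables $y_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})$. Their joint density is
\begin{equation*}
L_n(\sigma)=\prod_{i=1}^n\frac1{\sqrt{2\pi\bar v_i}}\exp\left(-\frac{y_i^2}{2\bar v_i}\right),
\qquad \bar v_i=n\int_{(i-1)/n}^{i/n}\sigma^2(t)\,dt,
\end{equation*}
and a prior $\Pi$ for the dispersion coefficient $\sigma$ is updated to the posterior
\begin{equation*}
\Pi_n(B)=\frac{\int_BL_n(\sigma)\,\Pi(d\sigma)}{\int L_n(\sigma)\,\Pi(d\sigma)}.
\end{equation*}

\cite{gs13} studied this posterior for coefficients that take values in an interval $[\kappa,K]$ and have a known Lipschitz constant $M$. They showed that if the prior charges all uniform balls, then $\Pi_n(U^c)\to0$ in $\PP_{\sigma_0}$-probability for each $L_2$-neighbourhood $U$ of the true coefficient $\sigma_0$. Contraction rates were later obtained by \cite{gs14} and, for H\"older coefficients and histogram priors, by \cite{gmss}. See \cite{bms} for a survey and \cite{hr} for state-dependent coefficients. These results concern convergence in probability or in mean.

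All the posteriors $\Pi_1,\Pi_2,\ldots$ are computed from the same path, so it is natural to ask whether they converge along that path. For an ordinary sequence of observations the basic answer is the theorem of \cite{doob}, see also \cite{miller}: if the data determine the parameter, then under \emph{every} prior the posterior converges almost surely to the truth, at prior-almost every parameter. The proof is a martingale argument and needs the data to accumulate. Here they do not, since the grids $\{i/n\}$ and $\{i/(n+1)\}$ share only their end points. Indeed, Gugushvili and Spreij remark in their Section 4 that the sampling scheme appears to rule out the martingale approach to consistency of \cite{walker}.

We ask whether only the method is lost, or also Doob's conclusion. The question becomes substantial once $M$ is unknown and is itself given a prior, and the answer depends on the tail of that prior. Doob's conclusion holds whenever $M^{4/5}$ is integrable. On the other hand, there is a prior on countably many smooth functions, under which the Lipschitz constant has all moments of order less than $4/5$, whose posterior diverges almost surely at \emph{every one of its own atoms}, although it converges there in probability. We have not found this question treated in the literature.

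Section \ref{main} states the results and Section \ref{prior} applies them to hierarchical priors. In Section \ref{discussion} we explain where the exponent comes from and compare with earlier work. The theorems are proved in Section \ref{proofs} by means of three lemmas, which are collected in the Appendix.

\section{Results}
\label{main}

We keep the bounds on $\sigma$ used in \cite{gs13}, but drop the Lipschitz condition.

\begin{defin}
\label{classX}
Fix $0<\kappa<K<\infty$. Let $\mathcal X$ be the set of Borel functions $\sigma:[0,1]\to[\kappa,K]$, identified if equal almost everywhere, with the $L_2$-metric. A prior is a Borel probability measure on $\mathcal X$. By $V(\sigma)\in[0,\infty]$ we denote the least total variation of a version of $\sigma$.
\end{defin}

The functional $V$ is lower semicontinuous, hence measurable, and does not exceed the Lipschitz constant.

\begin{defin}
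\label{doobprop}
A prior $\Pi$ has the Doob property if, for $\Pi$-almost every $\sigma_0$ and every neighbourhood $U$ of $\sigma_0$, we have $\Pi_n(U^c)\to0$ almost surely under $\PP_{\sigma_0}$.
\end{defin}

For convergence in probability no condition is needed. This is a standard consequence of the existence of a consistent estimator, and we record it for comparison.

\begin{prop}
\label{inprob}
For every prior $\Pi$ and every $\varepsilon>0$,
\begin{equation*}
\int\E_{\sigma_0}\Pi_n(\sigma:\|\sigma-\sigma_0\|_2\ge\varepsilon)\,\Pi(d\sigma_0)\to0.
\end{equation*}
In particular, the posterior is consistent in probability at every atom of $\Pi$.
\end{prop}

Our main results are the next two theorems.

\begin{thm}
\label{positive}
If
\begin{equation}
\label{moment}
\int V(\sigma)^{4/5}\,\Pi(d\sigma)<\infty,
\end{equation}
then $\Pi$ has the Doob property. More precisely, for $\Pi$-almost every $\sigma_0$ and every neighbourhood $U$ of $\sigma_0$,
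\begin{equation}
\label{summable}
\sum_{n=1}^\infty\E_{\sigma_0}\left[\Pi_n(U^c)^2\right]<\infty.
\end{equation}
\end{thm}

\begin{thm}
\label{negative}
There is a prior $\Pi$, carried by countably many infinitely differentiable functions, such that
\begin{enumerate}[(a)]
\item $\Pi(\sigma:\|\sigma-\sigma_0\|_\infty<\varepsilon)>0$ for all continuous $\sigma_0\in\mathcal X$ and all $\varepsilon>0$;
\item $\int\|\sigma^{(\beta)}\|_\infty^{\alpha/\beta}\,\Pi(d\sigma)<\infty$ for all $0<\alpha<4/5$ and all integers $\beta\ge1$;
\item every atom $\sigma_0$ of $\Pi$ has a neighbourhood $U$ for which
\begin{equation*}
\liminf_{n\to\infty}\Pi_n(U)=0\quad\text{almost surely under }\PP_{\sigma_0}.
\end{equation*}
\end{enumerate}
\end{thm}

Together they determine exactly which moment conditions imply the Doob property.

\begin{cor}
\label{iff}
Let $\alpha>0$. Let $J(\sigma)$ be the total variation, or the Lipschitz constant, or $\|\sigma^{(\beta)}\|_\infty^{1/\beta}$ for some integer $\beta\ge1$, with the value $\infty$ if $\sigma$ lacks the required regularity. Then all priors with $\int J^\alpha\,d\Pi<\infty$ have the Doob property if and only if $\alpha\ge4/5$.
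\end{cor}

\begin{rem}
Along sample sizes of which each divides the next, such as $n=2^k$, the grids are nested and Doob's proof applies to every prior. The divergence in Theorem \ref{negative} is thus caused by the lack of nesting. Property (a) implies the prior mass condition of \cite{gs13} at every Lipschitz coefficient, for the class with unrestricted $M$.
\end{rem}

\section{Examples of priors}
\label{prior}

Condition \eqref{moment} involves neither small ball probabilities nor entropy, and is easy to check. Suppose first that $M$ is drawn from a hyperprior, and then $\sigma$ from an arbitrary law on the $M$-Lipschitz members of $\mathcal X$. Then \eqref{moment} holds if $\E M^{4/5}<\infty$. The half-Cauchy hyperprior, which has no mean, is covered.

Next let $\sigma(t)=f(Z(t/\ell))$. Here $f:\mathbb R\to[\kappa,K]$ is Lipschitz, $Z$ is a stationary Gaussian process with continuously differentiable paths, and $\ell>0$ is an independent random length scale; compare \cite{vvvz}. By stationarity $\E[V(\sigma)\mid\ell]\le C/\ell$, so by Jensen's inequality it suffices that $\E\ell^{-4/5}<\infty$. This is true whenever $\ell$ has a bounded density. In particular it is true for the uniform law on $(0,1)$ and for the exponential law, although $\E\ell^{-1}=\infty$ for both.

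Finally, a step function in $\mathcal X$ with $k$ pieces has $V(\sigma)\le Kk$. Hence a prior on step functions has the Doob property if $\E k^{4/5}<\infty$, whatever the law of the knots and the heights. Weights proportional to $k^{-2}$ are an example.

\section{Discussion}
\label{discussion}

Here is the heuristic behind the exponent. Add to $\sigma_0^2$ an oscillation of fixed amplitude and of frequency $M>n$. The likelihood only sees averages over cells of length $1/n$, and these change by about $n/M$. If the changes have random signs, they can be detected only when they exceed $n^{-1/4}$. The oscillation is therefore hidden at all sample sizes $n\ll M^{4/5}$. If such alternatives have prior mass $\pi$, then at any one sample size they capture the posterior with probability at most of order $\pi$. For nested data the maximal inequality gives the same bound for all sample sizes together. For the grids $\{i/n\}$ we show that the sample sizes can be made to act like independent trials, so that the relevant quantity is $\pi M^{4/5}$.

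Two difficulties arise in turning this into an upper bound. The first is that an oscillation can also hide at sample sizes far beyond $M^{4/5}$. For instance, $\cos(2\pi Mt)$ is invisible when $M/n$ is an integer, and nearly so when $M/n$ is close to one. Lemma \ref{count} bounds the number of such sample sizes for an arbitrary function of bounded variation. The second is that tests with summable error probabilities cost a logarithmic factor, and so would miss the exponent $4/5$ itself. Lemma \ref{parts} replaces them by an integration by parts.

The known examples of inconsistency for independent and identically distributed data, such as those in \cite{df} and \cite{linero}, necessarily occur at a set of parameters of prior measure zero. That oscillating alternatives can mislead a posterior is the idea of the example of \cite{bsw}, recently re-examined by \cite{bw}. \cite{cr}, Section 7.2, study Doob's theorem for a growing sequence of non-identically distributed observations. There it can fail only if the sequence does not determine the parameter. In our model, by contrast, there is an estimator that converges almost surely at every $\sigma_0\in\mathcal X$, see \eqref{estimator}. A closer analogue is found in analysis: Riemann sums of a bounded function converge almost everywhere along divisibility chains \citep{jessen}, but need not do so along all integers \citep{rudin}.

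Several of our tools have precedents. Hiding a perturbation by random signs is the second moment method of non-parametric testing, see \cite{is}. The use of greatest common divisors to control correlations of dilated functions is classical, see \cite{gal}. Lemma \ref{parts} was suggested by the improvements of Markov's inequality for Gaussian likelihood ratios in \cite{el} and \cite{lehec}. Those results require a Gaussian reference measure, whereas ours is a mixture, and we do not use them.

Like Doob's theorem, Theorem \ref{positive} allows an exceptional set of prior measure zero, so it complements the theorem of \cite{gs13} rather than containing it. Also, the prior in Theorem \ref{negative} is specially constructed. We do not know the critical tail within a specific family, such as the rescaled Gaussian priors of Section \ref{prior}.

\section{Proofs}
\label{proofs}

From now on we use $v=\sigma^2$ as the parameter and write $\PP_v$, $\E_v$ and $L_n(v)$. Parameters $v,w$ take values in $[a,b]=[\kappa^2,K^2]$. Since
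\begin{equation*}
\|\sigma-\sigma_0\|_2^2\le\|\sigma^2-\sigma_0^2\|_1\le2K\|\sigma-\sigma_0\|_2,
\end{equation*}
we may work with the $L_1$-distance. Positive constants $c,C$ may change from line to line.

Functions on $[0,1)$ are extended with period one, and $\tv(g)$ is the variation of $g$ over a period. Thus $\tv(\sigma^2)\le4KV(\sigma)$. For given $n$, let $\bar g_i$ be the mean of $g$ on $I_i=[(i-1)/n,i/n)$, and let $P_ng$ equal $\bar g_i$ on $I_i$. Indices are read modulo $n$. We shall use the elementary bounds
\begin{equation}
\label{bv}
\begin{gathered}
\|g(\cdot+s)-g\|_1\le|s|\tv(g),\qquad \|g-P_ng\|_1\le\frac{\tv(g)}n,\\
\sum_{i=1}^n|\bar g_{i+j}-\bar g_i|\le j\tv(g).
\end{gathered}
\end{equation}

For $n\ge16$ let $N=N(n)$ be the power of two with $N\le n<2N$. Put $m=\lfloor nN^{-3/4}\rfloor$, so that $N^{1/4}/2\le m\le2N^{1/4}$ and $m<n$. Define
\begin{equation*}
S_Nw(t)=N^{3/4}\int_0^{N^{-3/4}}w(t+s)\,ds,\qquad
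\lambda_n(w)=\frac3{m\sqrt n}\sum_{i=1}^n\sum_{j=1}^m(\bar w_i-\bar w_{i+j})^2.
\end{equation*}
For $t\in I_i$, the end points of $[t,t+N^{-3/4}]$ lie within $1/n$ of those of $[i/n,(i+m)/n]$. Hence
\begin{equation}
\label{window}
\Big|S_Nw(t)-\frac1m\sum_{j=1}^m\bar w_{i+j}\Big|\le CN^{-1/4},\quad t\in I_i.
\end{equation}
By the Cauchy--Schwarz inequality it follows that
\begin{equation}
\label{hidden}
\|P_n(w-S_Nw)\|_1\le\left(\frac{\lambda_n(w)}{3\sqrt n}\right)^{1/2}+CN^{-1/4}
\le C_0(1+\lambda_n(w))^{1/2}N^{-1/4},
\end{equation}
where $C_0\ge1$ depends only on $b$. Finally, for fixed $\varepsilon\in(0,1)$ put
\begin{equation*}
B_N=\{w:\|w-S_Nw\|_1\ge\varepsilon\}.
\end{equation*}

\begin{proof}[Proof of Proposition \ref{inprob}]
Let $\widehat v_n(t)=m^{-1}\sum_{j=1}^my_{i+j}^2$ for $t\in I_i$. By \eqref{window}, Bernstein's inequality for sums of squared Gaussian variables, and a union bound over $i$,
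\begin{equation}
\label{estimator}
e_n:=\sup_w\PP_w(\|\widehat v_n-S_Nw\|_1\ge\varepsilon)\le Cn\exp(-cn^{1/4}).
\end{equation}
Draw $v$ from $\Pi$, then the data $y$ from $\PP_v$, and then $w$ from $\Pi_n$. The pairs $(v,y)$ and $(w,y)$ have the same law. Applying \eqref{estimator} to both gives
\begin{equation}
\label{smooth}
\int\E_v\Pi_n(w:\|S_Nw-S_Nv\|_1\ge2\varepsilon)\,\Pi(dv)\le2e_n.
\end{equation}
Moreover, if $v\notin B_N$, then
\begin{equation}
\label{inclusion}
\{w:\|w-v\|_1\ge4\varepsilon\}\subset B_N\cup\{w:\|S_Nw-S_Nv\|_1\ge2\varepsilon\}.
\end{equation}
Therefore $\int\E_v\Pi_n(w:\|w-v\|_1\ge4\varepsilon)\,\Pi(dv)\le2e_n+2\Pi(B_N)$. This tends to zero, because $S_Nw\to w$ in $L_1$ for every $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
Fix $M_0<\infty$ and let $\mathcal G=\{v:\tv(v)\le M_0\}$. Constants may depend on $a,b,\varepsilon$ and $M_0$. It is enough to show that
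\begin{equation}
\label{goal}
\sum_{n\ge16}\int_{\mathcal G}\E_v\left[\Pi_n(B_{N(n)})^2\right]\Pi(dv)<\infty.
\end{equation}
Indeed, by \eqref{bv} the sets $\mathcal G$ and $B_N$ are disjoint for large $N$. So \eqref{estimator}--\eqref{goal} imply that $\sum_n\E_v[\Pi_n(w:\|w-v\|_1\ge4\varepsilon)^2]$ is integrable over $\mathcal G$, and hence finite for $\Pi$-almost every $v\in\mathcal G$. Letting $M_0$ and $1/\varepsilon$ tend to infinity through the integers gives \eqref{summable}, which implies almost sure convergence.

Split $B_N$ into the sets
\begin{equation*}
B_{n,k}=\{w\in B_N:2^k\le1+\lambda_n(w)<2^{k+1}\},\quad k\ge0.
\end{equation*}
The Cauchy--Schwarz inequality gives $\Pi_n(B_N)^2\le C\sum_k2^{k/10}\Pi_n(B_{n,k})^2$. By Lemma \ref{parts}, the $n$th term in \eqref{goal} is therefore at most
\begin{equation*}
C\sum_{k\ge0}2^{-9k/10}\Pi(B_{n,k})\le C\int_{B_N}(1+\lambda_n(w))^{-9/10}\,\Pi(dw).
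\end{equation*}
In view of \eqref{moment}, it remains to prove the following deterministic bound. Let $w$ have bounded variation and put $M=1+2\tv(w)$. Then
\begin{equation}
\label{deterministic}
\sum_{N:\,w\in B_N}\Sigma_N\le CM^{4/5},\qquad
\Sigma_N:=\sum_{N\le n<2N}(1+\lambda_n(w))^{-9/10},
\end{equation}
where $N\ge16$ runs through the powers of two.

If $w\in B_N$, the function $g=w-S_Nw$ satisfies $|g|\le b$, $\|g\|_1\ge\varepsilon$ and $\tv(g)\le M$. We distinguish three ranges of $N$.

For $N\le M^{4/5}$ we use $\Sigma_N\le N$. These terms add up to at most $2M^{4/5}$.

Next let $M^{4/5}<N\le2M/\varepsilon$. Apply \eqref{hidden} and Lemma \ref{count} with $\theta=C_02^{(k+1)/2}N^{-1/4}$. They show that the number of $n\in[N,2N)$ with $1+\lambda_n(w)<2^{k+1}$ is at most $C2^{k/2}(MN^{-1/4}+N^{3/4}\log N)$. Multiplying by $2^{-9k/10}$ and summing over $k$, we get
\begin{equation*}
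\Sigma_N\le C(MN^{-1/4}+N^{3/4}\log N).
\end{equation*}
The sum over this range is at most $C(M^{4/5}+M^{3/4}\log(2M/\varepsilon))\le CM^{4/5}$.

Finally let $N>2M/\varepsilon$. By \eqref{bv}, $\|P_ng\|_1\ge\varepsilon/2$ for $n\ge N$. Then \eqref{hidden} gives $1+\lambda_n(w)\ge cN^{1/2}$, so $\Sigma_N\le CN^{11/20}$. Also $\varepsilon\le\|g\|_1\le MN^{-3/4}$ by \eqref{bv}, so only $N\le(M/\varepsilon)^{4/3}$ occur. This range contributes at most $CM^{11/15}$. As $11/15<4/5$, the bound \eqref{deterministic} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
Let $\mathcal S$ be the set of infinitely differentiable functions from $[0,1]$ to the open interval $(a,b)$. Choose a sequence $(d_k)$ in $\mathcal S$ that is uniformly dense among the continuous functions with values in $[a,b]$. For a measure $\mu$ write $L_n(\mu)=\int L_n\,d\mu$. Put $\delta_k=1/(4k)$ and $\alpha_k=\frac45(1-3\delta_k)$.

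We construct finitely supported measures $0=\nu_0\le\nu_1\le\cdots$ on $\mathcal S$ and integers $1=N_0<N_1<\cdots$. Given $\nu_{k-1}$, add a small positive mass at $d_k$. Call the result $\nu_k'$ and its support $A_k$. For $v\in A_k$ let $\mu_{v,k}$ be the measure of Lemma \ref{perturb} with $\delta=\delta_k$ and $N=N_k$, and set
\begin{equation*}
\nu_k=\nu_k'+N_k^{-1+2\delta_k}\sum_{v\in A_k}\mu_{v,k}.
\end{equation*}
We take the mass at $d_k$ so small, and then $N_k$ so large, that $N_k^{\delta_k}\ge k$ and the following hold.
\begin{enumerate}[(i)]
\item The total mass of $\nu_k-\nu_{k-1}$ is at most $2^{-k}/N_{k-1}$.
\item $\int(1+\|(\sqrt w)^{(\beta)}\|_\infty)^{\alpha_k/\beta}\,(\nu_k-\nu_{k-1})(dw)\le2^{-k}$ for $\beta=1,\ldots,k$.
\item For every $v\in A_k$, with $\PP_v$-probability at least $1-2^{-k}$,
\begin{equation*}
\max_n\frac{L_n(\mu_{v,k})}{L_n(v)}\ge N_k^{1-\delta_k},\qquad
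\max_n\sum_{\tilde v\in A_k\setminus\{v\}}\frac{L_n(\tilde v)+L_n(\mu_{\tilde v,k})}{L_n(v)}\le1,
\end{equation*}
where the maxima are over $N_k\le n<2N_k$.
\end{enumerate}
Requirement (iii) can be met by Lemma \ref{perturb} (b) and (c), since $A_k$ is finite and does not depend on $N_k$. As for (ii), by Lemma \ref{perturb} (a) and the chain rule the measures $\mu_{v,k}$ contribute at most
\begin{equation*}
CN_k^{-1+2\delta_k}(N_k^{5/4}\log N_k)^{\alpha_k}\le CN_k^{-\delta_k}\log N_k,
\end{equation*}
with $C$ independent of $N_k$.

Let $\nu=\lim_k\nu_k$. Its mass is at most one by (i), and we let $\Pi$ be its normalisation. Property (a) holds because every $d_k$ is an atom. Property (b) follows from (ii), since $\alpha_k\uparrow4/5$.

To prove (c), let $v$ be an atom, so that $v\in A_k$ for all large $k$. Let $U=\{w:\|w-v\|_1<c(v)\}$, with $c(v)$ as in Lemma \ref{perturb}. Likelihood ratios have mean one, and $\nu-\nu_k$ has mass at most $2^{-k}/N_k$. Hence Markov's inequality and a union bound give
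\begin{equation*}
\PP_v\left(\max_{N_k\le n<2N_k}\frac{L_n(\nu-\nu_k)}{L_n(v)}>1\right)\le2^{-k}.
\end{equation*}
By the Borel--Cantelli lemma, almost surely for all large $k$ this maximum is at most one and both inequalities in (iii) hold. For such $k$, let $n$ attain the first maximum in (iii). Then $L_n(\nu)\ge N_k^{\delta_k}L_n(v)\ge kL_n(v)$. On the other hand, $\mu_{v,k}(U)=0$, so
\begin{equation*}
\int_UL_n\,d\nu\le L_n(v)+\sum_{\tilde v\in A_k\setminus\{v\}}\big(L_n(\tilde v)+L_n(\mu_{\tilde v,k})\big)+L_n(\nu-\nu_k)\le3L_n(v).
\end{equation*}
Thus $\Pi_n(U)\le3/k$, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
In each case $V\le C(1+J)$. For the third choice of $J$ this is the Landau--Kolmogorov inequality
\begin{equation*}
\|\sigma'\|_\infty\le C_\beta\left(\|\sigma\|_\infty+\|\sigma\|_\infty^{1-1/\beta}\|\sigma^{(\beta)}\|_\infty^{1/\beta}\right).
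\end{equation*}
So Theorem \ref{positive} applies if $\alpha\ge4/5$. For $\alpha<4/5$, Theorem \ref{negative} gives a counterexample.
\end{proof}

\appendix
\section*{Appendix}

\begin{lemma}
\label{parts}
Let $\Pi$ be any prior, let $\mathcal G=\{v:\tv(v)\le M_0\}$, and let $n\ge16$ and $\lambda\ge1$. If $B$ is a Borel set on which $1+\lambda_n(w)\ge\lambda$, then
\begin{equation*}
\int_{\mathcal G}\E_v\left[\Pi_n(B)^2\right]\Pi(dv)\le\frac{C\,\Pi(B)}{\lambda},
\end{equation*}
where $C$ depends only on $a,b$ and $M_0$.
\end{lemma}

\begin{proof}
We may assume that $\Pi(\mathcal G)$ and $\Pi(B)$ are positive. Write $\varphi_w(y)$ for $L_n(w)$ as a function of $y\in\mathbb R^n$, and put
\begin{equation*}
p=\int_{\mathcal G}\varphi_v\,\Pi(dv),\qquad q=\int_B\varphi_w\,\Pi(dw),\qquad\rho=\frac q{p+q}.
\end{equation*}
Since $\Pi_n(B)\le q/\max(p,q)\le2\rho$, it suffices to bound $\int\rho^2p\,dy$. Note that $\rho^2p\le q$.

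In the following, $\sum$ runs over the $nm$ pairs $(i,k)=(i,i+j)$ with $1\le i\le n$ and $1\le j\le m$. Define a first order differential operator and two polynomials by
\begin{align*}
\mathcal D&=\frac1{m\sqrt n}\sum y_iy_k(y_i^2-y_k^2)(y_k\partial_i-y_i\partial_k),\\
T&=\frac1{m\sqrt n}\sum(y_i^4-6y_i^2y_k^2+y_k^4),\\
\Gamma_w&=\frac1{m\sqrt n}\sum y_i^2y_k^2(y_i^2-y_k^2)\left(\frac1{\bar w_k}-\frac1{\bar w_i}\right).
\end{align*}
Then $\mathcal D\varphi_w=\Gamma_w\varphi_w$. Furthermore,
\begin{equation*}
(y_k\partial_i-y_i\partial_k)(y_i^3y_k-y_iy_k^3)=-(y_i^4-6y_i^2y_k^2+y_k^4).
\end{equation*}
Integration by parts therefore gives
\begin{equation}
\label{ibp}
\int\mathcal D\Phi\,dy=\int T\Phi\,dy
\end{equation}
for every smooth $\Phi$ that, together with its gradient, has Gaussian decay.

From $\E_wy_i^2=\bar w_i$ and $\E_wy_i^4=3\bar w_i^2$ we find $\E_wT=\E_w\Gamma_w=\lambda_n(w)$. Each pair shares an index with at most $4m$ pairs, so the variances of $T$ and $\Gamma_w$ under $\PP_w$ are at most $C(m^2n)^{-1}\cdot nm\cdot4m$. Thus, uniformly in $w$,
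\begin{equation}
\label{fluct}
\E_w|T-\lambda_n(w)|+\E_w|\Gamma_w-T|\le C.
\end{equation}
For $v\in\mathcal G$, the last bound in \eqref{bv} gives the pointwise estimate
\begin{equation}
\label{goodscore}
|\Gamma_v|\le Z:=\frac{M_0m}{a^2\sqrt n}\max_i|y_i|^6.
\end{equation}
Here $\E_wZ\le Cn^{-1/4}\log^3n\le C$ for every $w$.

Apply \eqref{ibp} to $\Phi=q^2/(p+q)$. We have
\begin{equation*}
\Phi=(2\rho-\rho^2)q-\rho^2p,\qquad\nabla\Phi=(2\rho-\rho^2)\nabla q-\rho^2\nabla p,
\end{equation*}
which also shows the required decay. After rearranging,
\begin{equation*}
\int T\rho^2p\,dy=\int\rho^2\,\mathcal Dp\,dy-\int(2\rho-\rho^2)(\mathcal Dq-Tq)\,dy.
\end{equation*}
By \eqref{goodscore}, $\rho^2|\mathcal Dp|\le Z\rho^2p\le Zq$. Since also $0\le2\rho-\rho^2\le1$, we obtain
\begin{equation*}
\int T\rho^2p\,dy\le\int_B\big(\E_wZ+\E_w|\Gamma_w-T|\big)\,\Pi(dw)\le C\,\Pi(B).
\end{equation*}
For $w\in B$ we have $(\lambda-T)_+\le1+|T-\lambda_n(w)|$. Using \eqref{fluct} once more,
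\begin{equation*}
\lambda\int\rho^2p\,dy\le\int T\rho^2p\,dy+\int(\lambda-T)_+\,q\,dy\le C\,\Pi(B).\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{count}
Let $g$ have period one and satisfy $|g|\le b$, $\|g\|_1\ge\varepsilon$ and $\tv(g)\le M$, where $M\ge1$. Let $N\ge16$ be an integer and $\theta\ge N^{-1/4}$. Then the set $F=\{n\in[N,2N):\|P_ng\|_1\le\theta\}$ satisfies
\begin{equation*}
|F|\le C\left(\theta(N+M)+N^{3/4}\log N\right),
\end{equation*}
where $C$ depends only on $b$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Since $|F|\le N$, we may assume $\theta\le1$. Put $\eta=\theta/N$ and
\begin{equation*}
D_\ell(t)=\Big|\int_t^{t+\ell}g(s)\,ds\Big|,\qquad\psi(\ell)=\int_0^1D_\ell(t)\,dt.
\end{equation*}
The triangle inequality and periodicity give
\begin{equation}
\label{subadd}
\psi(\ell-\ell')\le\psi(\ell)+\psi(\ell'),\quad0<\ell'<\ell,
\end{equation}
while the first bound in \eqref{bv} gives
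\begin{equation}
\label{psilow}
\psi(\ell)\ge\varepsilon\ell-M\ell^2/2\ge\varepsilon\ell/2,\quad0<\ell\le\varepsilon/M.
\end{equation}

Cut $[N,2N)$ into at most $2/\theta$ consecutive intervals of length $\theta N$, the last possibly shorter. Each contains at most $2\theta N$ integers. Call an interval \emph{rich} if it contains at least $\theta^{-2}\log N$ elements of $F$. The other intervals together contain at most $2\theta^{-3}\log N\le2N^{3/4}\log N$ elements of $F$. So it suffices to show that the number $r$ of rich intervals is at most $C(1+M/N)$.

We first claim that
\begin{equation}
\label{rich}
\psi(1/n_0)\le C_1\eta\quad\text{for every integer }n_0\text{ in a rich interval},
\end{equation}
with $C_1$ depending only on $b$. Let $F'$ be the part of $F$ in that interval. Let $\chi$ be the function of period one that equals $\theta^{-1}1_{[0,\theta)}$ on $[0,1)$, and put $\Xi(t)=|F'|^{-1}\sum_{n\in F'}\chi(nt)$. If $n\in F'$, then $|1/n-1/n_0|\le\eta$. Hence $D_{1/n_0}(t)\le D_{1/n}(i/n)+3b\eta$ for $t\in[i/n,(i+\theta)/n)$. Since $\sum_{i=0}^{n-1}D_{1/n}(i/n)=\|P_ng\|_1\le\theta$, integrating against $\chi(nt)$ and averaging over $n\in F'$ yields
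\begin{equation}
\label{weighted}
\int_0^1D_{1/n_0}(t)\,\Xi(t)\,dt\le(1+3b)\eta.
\end{equation}

Next we show that $\Xi$ is rarely small. The Fourier coefficients of $\chi$ satisfy $c_0=1$ and $|c_k|\le1/(\pi\theta|k|)$. For $n\ne n'$ in $F'$ with greatest common divisor $d$, Parseval's identity gives
\begin{equation*}
\Big|\int_0^1(\chi(nt)-1)(\chi(n't)-1)\,dt\Big|\le\sum_{k\ne0}|c_{kn'/d}\,c_{kn/d}|\le\frac{d^2}{\theta^2N^2}.
\end{equation*}
Given $n$ and a divisor $d$ of $n$, at most $2\theta N/d$ elements $n'\ne n$ of $F'$ are divisible by $d$. Summing the last display over $n'\ne n$ thus gives at most
\begin{equation*}
\frac2{\theta N}\sum_{d\mid n}d\le\frac{2n(1+\log n)}{\theta N}\le\frac{C\log N}{\theta}.
\end{equation*}
The term with $n'=n$ is at most $1/\theta$. Therefore $\int_0^1(\Xi-1)^2\,dt\le C\log N/(\theta|F'|)\le C\theta$, and the set $\{t\in[0,1]:\Xi(t)<1/2\}$ has measure at most $C\theta$. On that set we use $D_{1/n_0}\le b/N$, and on its complement we use \eqref{weighted}. This proves \eqref{rich}.

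Now choose one integer from the first, third, fifth, \ldots\ rich interval. We obtain at least $r/2$ integers at mutual distances at least $\theta N$. Their reciprocals lie in $(0,1/N]$ and are at mutual distances at least $\eta/4$. If two of the reciprocals differ by $s\le\varepsilon/M$, then \eqref{subadd}--\eqref{rich} give $\varepsilon s/2\le\psi(s)\le2C_1\eta$. So an interval of length $\varepsilon/M$ contains at most $1+16C_1/\varepsilon$ of them. As $(0,1/N]$ is covered by at most $1+M/(\varepsilon N)$ such intervals, $r\le C(1+M/N)$.
\end{proof}

\begin{lemma}
\label{perturb}
For every $v\in\mathcal S$ there is $c(v)>0$ with the following property. For every $\delta>0$ there are finitely supported probability measures $\mu_N$ on $\mathcal S$, defined for all large integers $N$, such that, with $M=N^{5/4}\log N$:
\begin{enumerate}[(a)]
\item every $w$ in the support of $\mu_N$ satisfies $\|w-v\|_1\ge c(v)$ and $\|w^{(\beta)}\|_\infty\le C(v,\beta)M^\beta$ for all $\beta\ge1$;
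\item $\PP_v\big(\max_{N\le n<2N}L_n(\mu_N)/L_n(v)\ge N^{1-\delta}\big)\to1$ as $N\to\infty$;
\item for every $\tilde v\in\mathcal S\setminus\{v\}$, $\max_{N\le n<2N}(L_n(v)+L_n(\mu_N))/L_n(\tilde v)\to0$ in $\PP_{\tilde v}$-probability.
\end{enumerate}
\end{lemma}

\begin{proof}
We add two oscillations to $v$. The first is large but does not affect the marginal likelihood. The second is small, and its likelihood ratios at different sample sizes are nearly independent. Throughout, $N\le n<2N$, constants may depend on $v$, and $N$ is so large that $n\ge6$ and $2/M<1/n$.

\emph{Step 1: construction.} Fix a smooth function $\phi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{l\in\mathbb Z}\phi(x-l)^2=1$. Let $\Lambda_1$ be the set of even integers in $[1,M/3-1]$ and $\Lambda_2$ the set of all integers in $[2M/3+1,M-1]$. For signs $s=(s_l)$ and real numbers $\xi=(\xi_l)$ put
\begin{equation*}
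G_s(t)=\frac\gamma M\sum_{l\in\Lambda_1}s_l\phi(Mt-l),\qquad
H(t)=\tau\sum_{l\in\Lambda_2}\xi_l\phi(Mt-l).
\end{equation*}
Here $\gamma=\gamma(v)>0$ is such that $2\gamma\|\phi'\|_\infty$ is less than the distance from the range of $v$ to $\{a,b\}$, and $\tau>0$ is defined by
\begin{equation}
\label{tau}
\tau^2N^3\int_{2/3}^1v(t)^{-2}\,dt=2\log N.
\end{equation}
In Step 3 we select a deterministic $\xi$ with $\max_l|\xi_l|\le\log N$. Then $\mu_N$ is the law of $w_s=v+G_s'+H'$ under independent uniform signs.

Since $\tau M\log N\to0$, we have $\|H'\|_\infty\to0$. So $w_s\in\mathcal S$ for large $N$, and the bounds on the derivatives in (a) are immediate. The summands of $G_s$ live on disjoint subintervals of $[0,1/3]$, while $H$ lives on $[2/3,1]$. Hence
\begin{equation*}
\|w_s-v\|_1\ge\gamma|\Lambda_1|M^{-1}\int_{\mathbb R}|\phi'|\ge\frac\gamma7\int_{\mathbb R}|\phi'|=:c(v),
\end{equation*}
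which completes (a).

Under $\PP_v$ and for fixed $n$, the variables $z_i=y_i/\sqrt{\bar v_i}$ are independent and standard normal. If $v+Q'\in\mathcal S$, put $u_i=n\{Q(i/n)-Q((i-1)/n)\}/\bar v_i$. Then
\begin{equation}
\label{ratio}
R_n(Q):=\frac{L_n(v+Q')}{L_n(v)}=\prod_{i=1}^n(1+u_i)^{-1/2}\exp\left(\frac{u_iz_i^2}{2(1+u_i)}\right).
\end{equation}
In particular,
\begin{equation}
\label{factor}
L_n(\mu_N)/L_n(v)=\bar R_n\,R_n(H),
\end{equation}
where $\bar R_n$ is the average of $R_n(G_s)$ over $s$. All the $\bar R_n$ are functions of the increments of $X$ on $[0,1/2]$, and all the $R_n(H)$ are functions of the increments on $[1/2,1]$.

\emph{Step 2: the first factor.} Clearly $\E_v\bar R_n=1$. Let $u,u'$ correspond to $G_s,G_{s'}$ for independent random $s,s'$. Then $|u_i|,|u_i'|\le CN/M$, and evaluating the Gaussian integrals gives
\begin{equation*}
\E_v\bar R_n^2=\E_{s,s'}\prod_{i=1}^n(1-u_iu_i')^{-1/2}
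\le e^{CN^5/M^4}\,\E_{s,s'}\exp\Big(\frac12\sum_{i=1}^nu_iu_i'\Big).
\end{equation*}
Summation by parts shows that
\begin{equation*}
\sum_{i=1}^nu_iu_i'=n\sum_{i=1}^{n-1}G_s(i/n)\left(\frac{u_i'}{\bar v_i}-\frac{u_{i+1}'}{\bar v_{i+1}}\right).
\end{equation*}
Because $1/n>2/M$, different values $G_s(i/n)$ involve different signs. Given $s'$, the right-hand side is therefore a sum of independent centred terms, each bounded by $CN^2/M^2$. By Hoeffding's lemma, $\E_v\bar R_n^2\le\exp(CN^5/M^4)=\exp(C/\log^4N)$. Chebyshev's inequality now gives
\begin{equation}
\label{first}
\max_{N\le n<2N}\PP_v(\bar R_n<1/2)\to0.
\end{equation}

\emph{Step 3: the second factor.} For the moment let the $\xi_l$ be independent standard normal variables, independent of $X$. In this step probabilities and expectations refer to the joint law. Let $F$ be the set of integers in $[N,N+N/\log^3N]$. With probability tending to one,
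\begin{equation}
\label{trunc}
\max_l|\xi_l|\le\log N,\qquad z_i^2\le6\log N\quad\text{for all }n\in F,\ i\le n.
\end{equation}
On this event the numbers $u_i$ corresponding to $H$ are $O(N^{-1/2}\log^{3/2}N)$. Expanding \eqref{ratio} then gives $\log R_n(H)=Y_n+\Delta_n+o(1)$ uniformly in $n\in F$, where
\begin{equation*}
Y_n=\frac12\sum_{i=1}^nu_i(z_i^2-1),\qquad\Delta_n=\sum_{i=1}^nu_i^2\Big(\frac14-\frac{z_i^2}2\Big).
\end{equation*}
With $\zeta_i=(z_i^2-1)/\bar v_i$, summation by parts yields
\begin{equation}
\label{Yn}
Y_n=\frac n2\sum_{i=1}^{n-1}H(i/n)(\zeta_i-\zeta_{i+1}).
\end{equation}
Thus, conditionally on $X$, the vector $(Y_n)_{n\in F}$ is centred Gaussian.

For fixed $n$ the variables $H(i/n)$ are independent, with variances $\tau^2\omega_i$, say. Here $0\le\omega_i\le1$ and $\omega_0=\omega_n=0$, and $\omega_i=1_{[2/3,1]}(i/n)$ for all but at most two values of $i$. The conditional variance of $Y_n$ is $\Theta_n=\frac14n^2\tau^2\sum_i\omega_i(\zeta_i-\zeta_{i+1})^2$. By \eqref{tau}, uniformly in $n\in F$,
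\begin{equation*}
\E\Theta_n=-2\,\E\Delta_n=\frac{n^2\tau^2}2\sum_{i=1}^{n-1}\omega_i(\bar v_i^{-2}+\bar v_{i+1}^{-2})=(2+o(1))\log N.
\end{equation*}
Both $\Theta_n$ and $\Delta_n$ are sums of at most $n$ one-dependent terms with $L_4$-norms at most $CN^{-1}\log N$. Separating even and odd indices, we see that their fourth central moments are at most $CN^{-2}\log^4N$. By a union bound, with probability tending to one,
\begin{equation}
\label{conc}
|\Theta_n-\E\Theta_n|\le1,\qquad|\Delta_n-\E\Delta_n|\le1\quad\text{for all }n\in F.
\end{equation}

Now take $n\ne n'$ in $F$, with greatest common divisor $d$. The covariance of $H(i/n)$ and $H(i'/n')$ is at most $\tau^2$ in absolute value, and vanishes unless $|in'-i'n|<2nn'/M$. The integer $in'-i'n$ is a multiple of $d$ and takes each value for at most $d$ pairs $(i,i')$ with $1\le i<n$. Since $d\le|n-n'|$, the number of correlated pairs is at most $d+4nn'/M\le CN/\log^3N$. If the second bound in \eqref{trunc} holds, then \eqref{Yn} gives
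\begin{equation*}
|\operatorname{Cov}(Y_n,Y_{n'}\mid X)|\le CN^2\tau^2\log^2N\cdot\frac N{\log^3N}\le C.
\end{equation*}
So on an event that is determined by $X$ and has probability tending to one, the conditional correlations of distinct $Y_n$ are at most $r=C/\log N$.

We use the inequality of \cite{slepian}: for a centred Gaussian vector with unit variances, increasing the correlations makes the maximum stochastically smaller. On the above event and conditionally on $X$, the variable $\max_{n\in F}Y_n/\sqrt{\Theta_n}$ therefore stochastically dominates $\sqrt r\,g_0+\sqrt{1-r}\max_{n\in F}g_n$, where the $g$'s are independent and standard normal. As $\log|F|\sim\log N$, the latter variable is $(1+o_P(1))\sqrt{2\log N}$. Together with \eqref{conc} this gives $\max_{n\in F}Y_n\ge(2-o_P(1))\log N$, while $\Delta_n=-(1+o_P(1))\log N$ uniformly in $n\in F$.

Consequently, with probability tending to one, \eqref{trunc} holds and $\max_{n\in F}R_n(H)\ge2N^{1-\delta}$. By Fubini's theorem we can fix, for each large $N$, a deterministic $\xi$ with $\max_l|\xi_l|\le\log N$, in such a way that
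\begin{equation}
\label{second}
\PP_v\Big(\max_{n\in F}R_n(H)\ge2N^{1-\delta}\Big)\to1.
\end{equation}

\emph{Step 4: conclusion.} Let $n^*$ be the least maximiser in \eqref{second}. It is independent of the family $(\bar R_n)$, so $\PP_v(\bar R_{n^*}<1/2)\to0$ by \eqref{first}. Now (b) follows from \eqref{factor} and \eqref{second}.

For (c), choose $t$ with $\int_0^tv\ne\int_0^t\tilde v$. Let $E_n$ be the event that $n^{-1}\sum_{i\le nt}y_i^2$ is closer to $\int_0^t\tilde v$ than to $\int_0^tv$. Note that $\int_0^t(w_s-v)=G_s(t)+H(t)\to0$ uniformly in $s$. By Bernstein's inequality, for large $N$ we have $\PP_{\tilde v}(E_n^c)\le2e^{-cN}$, and
\begin{equation*}
\E_{\tilde v}\left[1_{E_n}L_n(w)/L_n(\tilde v)\right]=\PP_w(E_n)\le2e^{-cN}
\end{equation*}
for $w=v$ and for every $w=w_s$, with $c=c(v,\tilde v)>0$. Markov's inequality and a union bound over the $N$ values of $n$ give (c).
\end{proof}

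\end{document}
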